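\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{Private Evolution and the Sign of Its Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private Evolution is a widely used method for generating differentially private synthetic data. Records vote for their nearest synthetic candidates, the counts are perturbed, thresholded and renormalized, and the selected candidates are varied by a generator. Existing worst-case convergence proofs replace this selection step by a linear program. We determine the convergence rate of the algorithm with its own selection step. For $n$ records of intrinsic dimension $k\ge3$ in $\R^d$, Gaussian variations and the usual nonnegative threshold, the Wasserstein error is $(\eps n)^{-1/(k+1)}$, up to logarithms and a polynomial in $d$. The matching lower bound comes from a bias in a single selection step, which is present for every generator. Making the threshold negative, with no other change to the steps of the algorithm, gives the minimax rate $(\eps n)^{-1/k}$ without knowledge of $k$. In high ambient dimension we also prove convergence for populations so large that the average candidate receives only one vote.
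\end{abstract}

\tableofcontents

\section{Introduction}

Synthetic data are a convenient way to share sensitive information, because they can be analyzed with the same tools as the original records. Differential privacy \citep{dmns} limits what such a release reveals about any one record. Training a generative model under this constraint is expensive, and it requires access to the parameters of the model.

\emph{Private Evolution} (PE), introduced by \citet{lin} for images and extended to text by \citet{xie}, needs no training. It maintains a population of $N$ synthetic candidates. In each round, every record votes for its nearest candidate. Noise is added to the counts, a threshold $H\ge0$ is subtracted, and negative values are set to zero. The next population is obtained by sampling candidates in proportion to the resulting weights and asking a public generator for one variation of each.

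The convergence theory of PE concerns modified versions of this procedure. \citet{lin} analyze a version that keeps all candidates with surviving votes, and their private guarantee assumes that every record is repeated many times. \citet{gfr} remove that assumption. They prove an expected $1$-Wasserstein error of $\widetilde O(d(\eps n)^{-1/d})$ for $n$ records in a bounded convex subset of $\R^d$. Their generator returns the parent together with variations at many scales. They also replace thresholding and renormalization by a projection in the bounded Lipschitz distance, which is the linear program used in the private signed measure mechanism of \citet{hvz}. \citet[Theorem~3.4]{mtz} replace $d$ by the intrinsic dimension of the generator, again using this projection.

These results leave a basic question open. \emph{Does PE with its own selection step converge on arbitrary data, at what rate, and is the projection needed for optimal accuracy?} We answer this question in four parts.

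First, the original algorithm converges. We prove an error bound for every data set in a metric space, under a condition on the generator that is satisfied by one isotropic Gaussian variation with decreasing variance. For data of covering dimension $k\ge3$ in $\R^d$, and a nonnegative threshold of at most the order of the noise, the error is
\[
\widetilde O\Big(d\,\big(\sqrt d/(\eps n)\big)^{1/(k+1)}\Big).
\]
Here $\widetilde O$ hides logarithms of $\eps n$ and $1/\delta$. The exponent depends on the dimension of the \emph{data}, although the generator is full-dimensional and knows nothing about them.

Second, the exponent $1/(k+1)$ is sharp, and so PE falls short of the minimax exponent $1/k$. We construct a data set on which no population can be more accurate than this both before and after a selection step, unless spurious votes greatly outnumber the real ones. This holds for every generator, even one that knows the data.

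Third, the gap can be closed without a projection. If the threshold is \emph{negative}, so that a constant is added to every noisy count, then the error becomes
\[
\widetilde O\Big(d\,\big(\sqrt d/(\eps n)\big)^{1/k}\Big)
\]
for all $k\ge3$ simultaneously. This agrees with the bound of \citet{gfr} when $k=d$ and has a better exponent when $k<d$. The reason is that clipped noise makes two kinds of error: it creates false votes and it deletes real ones. A positive threshold suppresses the first kind at the expense of the second. But false votes are spread evenly over a population that already resembles the data, and their effect decays geometrically over the rounds. Deleted votes cause a bias that is renewed in every round.

Fourth, we treat large populations. The bounds based on projection deteriorate as the number of candidates grows, whereas the image experiments of \citet{lin} take $N$ comparable to $n$. We prove that votes concentrate on a few candidates. As a result, the exponent $1/(k+1)$ is also attained with $N=n$ once $d\ge\log n$.

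The rest of the paper is arranged as follows. Section~\ref{sec:prelim} collects definitions. Section~\ref{sec:pe} describes the algorithm and the variation model. Section~\ref{sec:utility} contains the upper and lower bounds and the resulting rates, and Section~\ref{sec:conclusion} discusses what remains open. Further related work and all proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The letters $c$ and $C$ denote positive absolute constants. We write $a_+=\max\{a,0\}$, and $\lambda f=\int f\dd\lambda$ for a measure $\lambda$.

\subsection{Differential privacy}
A randomized algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-differentially private} if
\[
\Prob(\mathcal M(X)\in S)\le e^{\eps}\,\Prob(\mathcal M(X')\in S)+\delta
\]
for all measurable $S$ and all data sets $X,X'$ of size $n$ that differ in one record. We assume throughout that $0<\eps\le1$, $0<\delta\le\eps/6$ and $\eps n\ge3$.

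\subsection{Wasserstein distance}
The records $x_1,\dots,x_n$ lie in a Polish metric space $(\Omega,\rho)$, and $\mu$ is their empirical measure. Let $W$ be the $1$-Wasserstein distance for the metric $\rho\wedge1$. It is the usual distance $W_1$ when $\Omega$ has diameter at most one. By duality,
\[
W(\lambda,\mu)=\sup_{f\in\cF}\lambda f,\qquad
\cF=\{f:\ f\text{ is $1$-Lipschitz for }\rho\wedge1,\ \mu f=0\}.
\]
Every $f\in\cF$ satisfies $|f|\le1$.

Let $\hat\lambda_m$ be the empirical measure of $m$ independent draws from $\lambda$. Our benchmark is
\[
\omega(m)=\E\,W(\hat\mu_m,\mu),
\]
the error made by publishing $m$ randomly chosen true records. The function $\omega(m)$ is nonincreasing, by convexity of $W$, and $m\omega(m)$ is nondecreasing, by Jensen's inequality. Hence, for $j,m\ge1$,
\begin{equation}\label{eq:omega}
j\,\omega(j)\le(j+m)\,\omega(m),\qquad
\E\,W(\hat\lambda_j,\mu)\le W(\lambda,\mu)+\omega(j).
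\end{equation}
The second inequality follows by drawing $j$ pairs from an optimal coupling of $\lambda$ and $\mu$.

\subsection{Intrinsic dimension}
Let $B\subset\R^d$ be the Euclidean ball of radius $1/2$ about the origin. Let $\cN(a)$ be the least number of balls of radius $a$, centered at records, that cover all records. We define $\cD_k$ as the class of data sets in $B$ with
\[
\cN(a)\le(2/a)^k\qquad\text{for all }0<a\le1 .
\]
By a volume comparison, $\cD_k$ contains every data set in a $k$-dimensional section of $B$. In particular, $\cD_d$ contains all data sets in $B$. We use the bound
\[
\omega(m)\le C\Big(a+m^{-1/2}\int_a^1\cN(s)^{1/2}\dd s\Big),\qquad 0<a\le1,
\]
see \citet{dudley} and \citet[Theorem~1.1]{blg}. Taking $a=\min\{1,2m^{-1/k}\}$ gives
\begin{equation}\label{eq:dudley}
\omega(m)\le Cm^{-1/k}\qquad\text{on }\cD_k,\quad k\ge3 .
\end{equation}
For data in $B$, projecting a measure $\lambda$ onto $B$ gives a measure whose $W_1$ error is at most $W(\lambda,\mu)$. Thus nothing is lost by truncating the metric.

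\section{Private Evolution}\label{sec:pe}

\subsection{The algorithm}
Algorithm~\ref{alg:pe} is the basic algorithm of \citet{lin}, without the optional lookahead. The generator in round $t$ is a Markov kernel $Q_t$ on $\Omega$. We allow the threshold to be any real number.

\begin{algorithm}[ht]
\caption{Private Evolution}\label{alg:pe}
\textbf{Input:} records $x_1,\dots,x_n$, initial population $V_0\in\Omega^N$, noise level $\sigma$, threshold $H$, kernels $Q_0,\dots,Q_{T-1}$.

\smallskip
For $t=0,\dots,T-1$, write $V_t=(v_1,\dots,v_N)$ and do the following.
\begin{description}
\item[Vote] Each record votes for its nearest candidate, with ties going to the smallest index. Let $c_i$ be the number of votes for $v_i$.
\item[Add noise and threshold] Set $y_i=(c_i+\sigma Z_i-H)_+$, where the $Z_i$ are independent standard normal variables.
\item[Renormalize] Set $Y=\sum_iy_i$ and $\nu_t=Y^{-1}\sum_iy_i\delta_{v_i}$. If $Y=0$, use equal weights.
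\item[Resample and vary] Draw $z_1,\dots,z_N$ independently from $\nu_t$. Let $V_{t+1}$ consist of independent draws from $Q_t(z_1,\cdot),\dots,Q_t(z_N,\cdot)$.
\end{description}
\textbf{Output:} the synthetic data set $V_T$.
\end{algorithm}

We write $u_t$ for the empirical measure of $V_t$. A candidate is \emph{occupied} if it receives a vote, and $K_t$ is the number of occupied candidates in $V_t$. Note that $K_t$ is at most $N$, and at most the number of distinct records.

The privacy analysis is standard and does not involve $H$. Suppose that $V_0$ and the kernels do not depend on the data. Each vector of counts has $\ell_2$-sensitivity $\sqrt2$. By \citet{bs}, the whole run is therefore $\varrho$-zero-concentrated private with $\varrho=T/\sigma^2$, and hence $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differentially private. In particular, it is $(\eps,\delta)$-differentially private for
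\begin{equation}\label{eq:sigma}
\sigma=3\sqrt{T\log(1/\delta)}\,/\,\eps .
\end{equation}

\subsection{Variation model}
We require that a variation has a fixed chance of making a little progress toward any given record, and that the variations become smaller over time.

\begin{assumption}\label{ass}
There are $p\in(0,1]$ and $\gamma\in(0,1/4]$ such that the following holds with $R_t=(1-\gamma)^t$. For every $t$, every record $x$ and every $z\in\Omega$, a draw $z'$ from $Q_t(z,\cdot)$ satisfies
\[
\text{(i)}\quad\Prob\big(\rho(x,z')\le\max\{\rho(x,z),R_t\}-\gamma R_t\big)\ge p,
\qquad\qquad
\text{(ii)}\quad\E\,\rho(z,z')\le R_t .
\]
Moreover, $\rho(x,V_0)\le1$ for every record $x$.
\end{assumption}

In $\R^d$, by \emph{Gaussian variation} we mean
\[
z'=z+\frac{R_t}{4d}\,g,\qquad g\sim N(0,I_d),\qquad R_t=\Big(1-\frac1{8d}\Big)^t .
\]

\begin{proposition}\label{prop:gauss}
If the records and $V_0$ lie in $B$, then Gaussian variation satisfies Assumption~\ref{ass} with $p=1/15$ and $\gamma=1/(8d)$. This remains true on $\Omega=B$ if each variation is projected onto $B$.
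\end{proposition}

\subsection{False votes and deleted votes}
Our analysis rests on an identity, which is checked by distinguishing the two signs of $\sigma Z_i-H$:
\begin{equation}\label{eq:split}
y_i=c_i+\xi_i-\Delta_i,\qquad
\xi_i=(\sigma Z_i-H)_+,\qquad
\Delta_i=\min\{c_i,(H-\sigma Z_i)_+\}.
\end{equation}
The \emph{false votes} $\xi_i$ are independent, identically distributed, and independent of the population. The \emph{deleted votes} $\Delta_i$ affect only occupied candidates. We measure the two effects by
\[
b=\E\,\xi_1,\qquad b^*=\E\max_{i\le N}\xi_i,\qquad
\theta=\frac{Nb}{n},\qquad
\beta=\E\,(H-\sigma Z_1)_+ .
\]
Thus $\theta$ is the expected number of false votes per record, and $\beta$ bounds the expected loss of one occupied candidate. As shown in Appendix~\ref{app:pe},
\begin{equation}\label{eq:beta}
\frac{\sigma+H}4\le\beta\le\sigma+H\quad\text{if }H\ge0,
\qquad\qquad
\beta\le\sigma e^{-H^2/(2\sigma^2)}\quad\text{if }H\le0 .
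\end{equation}

\section{Theoretical guarantees on utility}\label{sec:utility}

We first give upper and lower bounds for general parameters, and then deduce the rates. Complete proofs are in Appendix~\ref{app:utility}.

\subsection{Accuracy of Algorithm~\ref{alg:pe}}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and that $\theta\le1/2$. Let $m$ be an integer with $1\le m\le\min\{pN,n/b^*\}$. Then, for $0\le t<T$,
\[
\max\big\{\E\,W(\nu_t,\mu),\ \E\,W(u_{t+1},\mu)\big\}
\le 7R_t+17(t+1)\Big(\omega(m)+\frac1m\Big)+\frac{4\beta}{n}\sum_{s=0}^t\E K_s .
\]
\end{theorem}

The three terms are the errors due to variation, resampling and deletion. There is no term of order $\theta$, so a constant fraction of all votes may be false.

\medskip\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:upper}.}
We treat the locations and the weights of the candidates separately. Resampling from the surviving real votes amounts to sampling records and copying their nearest candidates. Each record can therefore follow a successful variation made for a nearby sampled record. This controls the distance from the records to the population. For the weights, the false votes reproduce the law of the population up to a sampling error. They pass on a fraction $\theta$ of the error of the previous round, which gives a contracting recursion.

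\begin{remark}
The proof uses only that the noise is independent and identically distributed, so it also applies to Laplace noise. Condition (ii) is needed only for the contraction and for passing from $\nu_t$ to $u_{t+1}$. Without it, the bound on $\E\,W(\nu_t,\mu)$ holds with an additional term $\theta$; see \eqref{eq:weights}. This covers generators that mix several scales in every round.
\end{remark}

\subsection{A lower bound for every generator}
The next result concerns one selection step applied to an arbitrary population.

\begin{theorem}\label{thm:lower}
Let $1\le k\le d$ be an integer, let $\sigma\ge1$ and $H\in\R$, and let $M$ be an integer with $48\le M\le n/(4(\sigma+H_+))$. There is a data set in $\cD_k$ with $M+1$ distinct records that has the following properties.
\begin{enumerate}
\item[(a)] Every probability measure $\lambda$ supported on at most $M/2$ points has $W(\lambda,\mu)\ge M^{-1/k}/64$.
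\item[(b)] Let $V$ be any population in $\R^d$, of any size $N$. Let $u$ be its empirical measure, and let $\nu$ be obtained from $V$ by voting, adding noise, thresholding and renormalizing. Then
\[
(1+\theta)\,\E\,W(\nu,\mu)+\theta\,W(u,\mu)\ \ge\ \frac1{3072}\min\Big\{M^{-1/k},\frac{M\beta}n\Big\}-\frac{\sigma}{2n}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Sketch of the proof of Theorem~\ref{thm:lower}.}
At least half of the records coincide, and the others are spread over $M$ separated points. If few candidates are occupied, the spread part is poorly resolved. If many are occupied, it loses of order $M\beta$ votes, while the coinciding records lose at most $\beta$. Renormalization then moves mass of order $M\beta/n$ over a constant distance.

\medskip
For $H\ge0$ and small $\beta/n$, the best choice of $M$ makes the right-hand side of order $(\beta/n)^{1/(k+1)}$. So, as long as $\theta$ is bounded, no generator can keep the error below this order both before and after selection. If $H\ge\sigma\sqrt{2\log N}$, which is the level that suppresses false votes, then $\theta\le\sigma/n$ and the lower bound applies to $\nu$ alone.

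\subsection{Bounds on the number of occupied candidates}
The bound $K_t\le N$ is useless in Theorem~\ref{thm:upper} when $N\ge n/\beta$. For Gaussian variation there is a much better one.

\begin{proposition}\label{prop:hubs}
Let $L=32\,d^{3/2}(2N)^{1/d}$. With Gaussian variation, without projection, every data set satisfies
\[
\E K_{t+1}\le4\,\cN(R_t/L).
\]
\end{proposition}

\noindent\textbf{Sketch of the proof of Proposition~\ref{prop:hubs}.}
Records within distance $a$ of a point $x$ vote only for candidates that are within $2a$ of being nearest to $x$. Moving such a candidate by $2a$ toward $x$ makes it the nearest one, and for small $a$ this changes probabilities by a bounded factor. There is exactly one nearest candidate, so the expected number of nearly nearest candidates is bounded.

\subsection{Choice of parameters}\label{ssec:choice}
We now take Gaussian variation, an arbitrary data-independent $V_0\in B^N$, and an integer $k$ with $3\le k\le d$. Set
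\[
T=\lceil8d\log(\eps n)\rceil+2,\qquad
\Lambda=\sqrt{2\log(\eps n)},\qquad
\alpha=(\beta/n)^{1/(k+1)},
\]
and choose $\sigma$ by \eqref{eq:sigma}, so that the algorithm is $(\eps,\delta)$-differentially private.

\begin{theorem}\label{thm:rates}
There are absolute constants $c,C>0$ for which the following statements hold.
\begin{enumerate}
\item[(a)] If $H\ge0$ and $N=\lceil\alpha^{-k}\rceil$, then every data set in $\cD_k$ satisfies
\[
\E\,W(u_T,\mu)\le CT\alpha .
\]
\item[(b)] If $H\ge0$ and $T\alpha\le c$, then there is a data set in $\cD_k$ such that
\[
\E\,W(u_T,\mu)\ge c\,\alpha
\]
for every $V_0$ and every $N$ with $\theta\le2c/T$. This includes the choice of $N$ in (a).
\item[(c)] If $H=-\Lambda\sigma$ and $N=\lfloor n/(4\Lambda\sigma)\rfloor\ge1$, then every data set in $\cD_k$ satisfies
\[
\E\,W(u_T,\mu)\le CT\,(\Lambda\sigma/n)^{1/k}.
\]
\item[(d)] Let $H\ge0$, $N\ge\alpha^{-k}$ and $\theta\le1/2$, and let $V_0$ have at most $\alpha^{-k}$ distinct points. Let $t$ be the first index with $R_t\le2L\alpha$. Then $t<T$, and every data set in $\cD_k$ satisfies
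\[
\E\,W(u_{t+1},\mu)\le C\big(d^{3/2}N^{1/d}+T\big)\alpha .
\]
\end{enumerate}
Parts (a) to (c) also hold if the variations are projected onto $B$, in which case $W=W_1$.
\end{theorem}

Parts (a) and (b) determine the worst-case error of the original algorithm within a factor $O(d\log(\eps n))$. The parameters in (c) do not depend on $k$. In (d) one may take $N=n$ and $H=\sigma\sqrt{2\log\sigma}$. Then the average candidate receives one vote, which is below the noise level, and yet $N^{1/d}\le e$ whenever $d\ge\log n$.

The exponent in (c) is optimal among all private algorithms. Bounds of this order are known \citep{bsv,fmst}; we include a short proof for our setting.

\begin{proposition}\label{prop:minimax}
For every $(\eps,\delta)$-differentially private algorithm that outputs a probability measure $\lambda$ on $\R^d$, some data set in $\cD_k$ has $\E\,W(\lambda,\mu)\ge(5\eps n)^{-1/k}/128$.
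\end{proposition}

Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Result & Selection step & Error on $\cD_k$\\
\midrule
\citet{gfr} & bounded Lipschitz projection & $\lesssim(\eps n)^{-1/d}$\\
Theorem~\ref{thm:rates}(a),(b) & threshold $0\le H\le\Lambda\sigma$ & $\asymp(\eps n)^{-1/(k+1)}$\\
Theorem~\ref{thm:rates}(c) & threshold $H=-\Lambda\sigma$ & $\lesssim(\eps n)^{-1/k}$\\
Proposition~\ref{prop:minimax} & any private algorithm & $\gtrsim(\eps n)^{-1/k}$\\
\bottomrule
\end{tabular}
\caption{Worst-case errors, omitting logarithms and polynomial factors in $d$. The first three rows use isotropic Gaussian generators in $\R^d$.}\label{tab}
\end{table}

\section{Conclusion and Future Works}\label{sec:conclusion}

Private Evolution converges with its original selection step, and its rate adapts to the dimension $k$ of the data. With a nonnegative threshold the exponent is $1/(k+1)$, because deleted votes bias the weights. A negative threshold makes deletions rare and attains the optimal exponent $1/k$ at no extra cost per round.

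Some questions remain. Our upper and lower bounds differ by a factor of order $T$, and we do not know how much of this dependence on $d$ is necessary. Theorem~\ref{thm:lower} weakens when false votes greatly outnumber real ones, and we have not determined the rate in that regime. Finally, the benefit of a negative threshold relies on variations that become small. Whether it carries over to generators for images and text is an empirical question that we have not tested.

\appendix

\section{More Related Works}

\textbf{Private measures:} \citet{bsv} and \citet{hvz} establish the optimal exponent $1/d$ on the cube. Guarantees that adapt to the data are known for other mechanisms \citep{fmst,he26,zare}, so our claim of novelty for the exponent $1/k$ concerns PE only. \citet{war} project a noisy histogram on a fixed partition in total variation and obtain an upper bound of order $(\eps n)^{-1/(d+1)}$ for attributed graphs. They couple true and synthetic samples on their common mass and charge the diameter for the remainder. We account for deleted votes in the same way.

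\medskip\noindent
\textbf{Nonnegative counts:} The bias caused by forcing noisy counts to be nonnegative is studied by \citet{zhu} and \citet{abowd}. Adding a constant to every bin is also a classical device, for example in the smoothed histogram of \citet{wz}. On a fixed partition it pulls the output toward the uniform distribution. In PE it pulls the output toward the previous iterate, which is why it does so little harm.

\medskip\noindent
\textbf{Analysis of PE:} One-step progress estimates such as Proposition~\ref{prop:gauss} are standard for evolution strategies \citep{beyer} and are used by \citet{lin} and \citet{gfr}. The latter authors also derive a recursion for the Wasserstein error, and they discuss a data-dependent bound for a single thresholded histogram. Our bound for false votes uses the level-set argument behind multiplier inequalities \citep[Section~2.9]{vdvw}. Proposition~\ref{prop:hubs} is related to the hubness of nearest neighbors in high dimension \citep{hubs}.

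\section{Proofs and details of Section~\ref{sec:pe}}\label{app:pe}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Write $R=R_t$, $r=R/(4d)$, $D=\|x-z\|$ and $\bar D=\max\{D,R\}$. Condition (ii) holds because $\E\|rg\|\le r\sqrt d\le R$.

Let $g_1$ be the component of $g$ in the direction of $x-z$, which we choose arbitrarily if $x=z$. Let $g_\perp$ be the orthogonal part. By independence and Markov's inequality, the event
\[
1\le g_1\le2,\qquad\|g_\perp\|^2\le2(d-1)
\]
has probability at least $0.135/2\ge1/15$. On this event $\|g\|^2\le4d$, and so
\[
\|z+rg-x\|^2\le D^2-2rD+rR\le\bar D^2-2r\bar D+r\bar D\le(\bar D-r/2)^2 .
\]
The middle step uses $R\le\bar D$ and $(\bar D-D)(\bar D+D-2r)\ge0$. Since $r/2=\gamma R$, this proves (i). Projection onto $B$ does not increase distances to points of $B$. The condition on $V_0$ holds because $B$ has diameter one.
\end{proof}

\noindent\textbf{Gaussian estimates.}
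Let $G(h)=\E(\sigma Z_1-h)_+$, so that $b=G(H)$ and $\beta=G(-H)$. The function $G$ is decreasing, with $G(0)=\sigma/\sqrt{2\pi}$ and $G(-h)=G(h)+h$. If $\varphi_\sigma$ denotes the density of $\sigma Z_1$, then $G(h)=\int_0^\infty y\,\varphi_\sigma(y+h)\dd y$. Therefore
\begin{equation}\label{eq:G}
G(h+s)\le e^{-s^2/(2\sigma^2)}G(h)\qquad\text{for }h,s\ge0 .
\end{equation}
For $H\ge0$ we have $\max\{H,G(0)\}\le\beta\le H+G(0)$. Together with \eqref{eq:G}, this proves \eqref{eq:beta}.

We need two further consequences. The first is
\begin{equation}\label{eq:var}
\operatorname{Var}\xi_1\le\sqrt{2\pi}\,\sigma b .
\end{equation}
For $H\ge0$ it follows from $\E\xi_1^2=2\int_0^\infty G(H+s)\dd s$ and \eqref{eq:G}. For $H<0$ it follows from $\operatorname{Var}\xi_1\le\sigma^2$ and $b\ge G(0)$.

The second concerns the expected number of votes deleted from a count $q$, which is
\[
\psi(q)=\E\min\{q,(H-\sigma Z_1)_+\}=\beta-G(q-H).
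\]
If $q\ge\sigma+H_+$, then $q-H\ge\sigma+(-H)_+$. By \eqref{eq:G}, $G(q-H)\le e^{-1/2}G((-H)_+)\le e^{-1/2}\beta$. Hence
\begin{equation}\label{eq:psi}
\beta/3\le\psi(q)\le\beta\qquad\text{for }q\ge\sigma+H_+ .
\end{equation}

\section{Proofs and details of Section~\ref{sec:utility}}\label{app:utility}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\bar\omega=\omega(m)+1/m$. In round $t$, let
\[
\Xi=\sum_i\xi_i,\qquad
\eta_t=\frac1n\sum_i\Delta_i,\qquad
e_t=\int\big(\rho(x,V_t)\wedge1\big)\,\mu(\mathrm dx).
\]
Then $Y=n+\Xi-n\eta_t$, $\E\,\Xi=\theta n$ and $\E\eta_t\le\beta\,\E K_t/n$.

\medskip\noindent\emph{Step 1: Locations of the candidates.}
We show that
\begin{equation}\label{eq:track}
\E e_t\le R_t+8t\bar\omega+2\sum_{s<t}\E\eta_s .
\end{equation}
For a record $x$, define
\[
h_t(x)=\min\big\{1,(\rho(x,V_t)-R_t)_+\big\}.
\]
Then $h_0=0$ and $e_t\le R_t+\mu h_t$.

Condition on $V_t$ and on the noise of round $t$. Let $i(j)$ be the index for which $x_j$ votes, and set $w_j=1-\Delta_{i(j)}/c_{i(j)}\in[0,1]$. By \eqref{eq:split},
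\begin{equation}\label{eq:dom}
\frac1n\sum_j(1-w_j)=\eta_t,\qquad
\nu_t\ge\frac1{n+\Xi}\sum_jw_j\,\delta_{v_{i(j)}} .
\end{equation}
The second statement also holds when $Y=0$, since all $w_j$ then vanish.

Fix a record $x$ and $s\in[0,1]$. If $\rho(x,x_j)\le s$, then
\[
\rho(x,v_{i(j)})\le s+\rho(x_j,V_t)\le\rho(x,V_t)+2s .
\]
Suppose that some new candidate $z'$ has such a $v_{i(j)}$ as its parent and satisfies the event in Assumption~\ref{ass}(i). Since $R_{t+1}=R_t-\gamma R_t$,
\[
\rho(x,z')-R_{t+1}\le\big(\rho(x,v_{i(j)})-R_t\big)_+\le\big(\rho(x,V_t)-R_t\big)_++2s ,
\]
and so $h_{t+1}(x)\le h_t(x)+2s$. The $N$ new candidates are conditionally independent. By \eqref{eq:dom},
\begin{equation}\label{eq:tail}
\Prob\big(h_{t+1}(x)-h_t(x)>2s\big)\le\Big(1-\frac p{n+\Xi}\sum_{j:\,\rho(x,x_j)\le s}w_j\Big)^N .
\end{equation}

The right-hand side has a simple interpretation. Draw $J\sim\mathrm{Bin}(N,pn/(n+\Xi))$ records independently and uniformly, and keep each draw of $x_j$ with probability $w_j$. If $\mathcal A$ is the set of kept records, then the right-hand side of \eqref{eq:tail} equals $\Prob(\rho(x,\mathcal A)>s)$, where $\rho(x,\emptyset)=\infty$. Integrating over $s$ and averaging over $x$ gives
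\[
\E\,\mu h_{t+1}-\mu h_t\le2\,\E\int\big(\rho(x,\mathcal A)\wedge1\big)\,\mu(\mathrm dx).
\]
The integrand is $1$-Lipschitz for $\rho\wedge1$, is at most one, and vanishes on $\mathcal A$. For $J\ge1$, the integral is therefore at most $W(\hat\mu_J,\mu)$ plus the fraction of the $J$ draws that were discarded. With the convention $\omega(0)=1$, we obtain
\begin{equation}\label{eq:step}
\E\,\mu h_{t+1}-\mu h_t\le2\,\E\,\omega(J)+2\eta_t .
\end{equation}

By \eqref{eq:omega} for $J\ge1$, and directly for $J=0$,
\[
\omega(J)\le\omega(m)+\frac{2m\bar\omega}{J+1}.
\]
A $\mathrm{Bin}(N,q)$ variable $J$ satisfies $\E(J+1)^{-1}\le1/(Nq)$. Removing the conditioning, we find
\[
\E\frac1{J+1}\le\frac{1+\theta}{pN}\le\frac3{2m},
\]
and thus $\E\,\omega(J)\le4\bar\omega$. Summing \eqref{eq:step} over the rounds proves \eqref{eq:track}.

\medskip\noindent\emph{Step 2: Weights of the candidates.}
Let $S_t=\sup_{f\in\cF}\sum_i\xi_if(v_i)$, so that $0\le S_t\le\Xi$. For $f\in\cF$,
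\[
\sum_ic_if(v_i)=\sum_j\big(f(v_{i(j)})-f(x_j)\big)\le ne_t .
\]
Hence \eqref{eq:split} gives $Y\,W(\nu_t,\mu)\le ne_t+n\eta_t+S_t$. Since $n\le Y+n\eta_t$ and $W\le1$, it follows that
\begin{equation}\label{eq:weights}
W(\nu_t,\mu)\le e_t+2\eta_t+S_t/n .
\end{equation}

Let $t\ge1$. Given $\nu_{t-1}$, the points of $V_t$ are independent draws from $\lambda_t=\nu_{t-1}Q_{t-1}$, and they are independent of the false votes of round $t$. Put $I_s=\{i:\xi_i>s\}$. Then
\[
S_t\le\int_0^\infty\sup_{f\in\cF}\sum_{i\in I_s}f(v_i)\dd s .
\]
Given $\nu_{t-1}$ and the false votes, \eqref{eq:omega} bounds the expectation of the integrand by
\[
|I_s|\,\big(W(\lambda_t,\mu)+\omega(m)\big)+m\,\omega(m)\,\mathbf 1\{I_s\ne\emptyset\}.
\]
The integrals of $|I_s|$ and $\mathbf 1\{I_s\neq\emptyset\}$ are $\Xi$ and $\max_i\xi_i$. Using $\theta\le1/2$ and $mb^*\le n$, we conclude that
\begin{equation}\label{eq:false}
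\frac{\E S_t}n\le\frac12\,\E\,W(\lambda_t,\mu)+\frac32\,\omega(m).
\end{equation}

\medskip\noindent\emph{Step 3: Derivation of the upper bound.}
Set
\[
A_t=\E\,W(\nu_t,\mu),\qquad D_t=8(t+1)\bar\omega+2\sum_{s\le t}\E\eta_s .
\]
Assumption~\ref{ass}(ii) gives $W(\lambda_t,\nu_{t-1})\le R_{t-1}\le\frac43R_t$. Combining \eqref{eq:track}, \eqref{eq:weights} and \eqref{eq:false}, we obtain
\[
A_t\le\tfrac12A_{t-1}+2R_t+D_t\qquad\text{for }t\ge1 .
\]
Since $A_0\le1$ and $D_t$ is increasing, induction gives $A_t\le6R_t+2D_t$. Finally, \eqref{eq:omega} and $m\le N$ imply
\[
\E\,W(u_{t+1},\mu)\le A_t+R_t+\omega(N)\le7R_t+2D_t+\bar\omega .
\]
Inserting $\E\eta_s\le\beta\,\E K_s/n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: The data set.}
Work in a $k$-dimensional subspace, and let $\ell=M^{-1/k}/4$. By a volume comparison, the ball of radius $1/4$ about the origin contains a set $\Gamma$ of $M$ points at pairwise distances at least $\ell$. Let $x_*$ be a point of the subspace with norm $1/2$, so that $\rho(x_*,\Gamma)\ge1/4$.

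Place $q=\lfloor n/(2M)\rfloor$ records at each point of $\Gamma$, and all other records at $x_*$. This data set lies in $\cD_k$. We have $q\ge n/(4M)\ge\sigma+H_+$, and $\kappa=\mu(\Gamma)$ lies in $[1/4,1/2]$. Also $\beta/n\le1/192$, by \eqref{eq:beta}.

A point is at distance less than $\ell/2$ from at most one point of $\Gamma$. If $\lambda$ has at most $M/2$ support points, then half of $\Gamma$ is at distance at least $\ell/2$ from all of them. Thus $W(\lambda,\mu)\ge\kappa\ell/4\ge\ell/16$, which proves (a).

\medskip\noindent\emph{Step 2: Reduction to a deterministic measure.}
Let $\mathcal E$ be the left-hand side in (b), and define
\[
\tau=\frac1n\sum_i\big(c_i-\psi(c_i)\big)\delta_{v_i} .
\]
Taking expectations in \eqref{eq:split} gives $\E[Y\nu]=n\tau+n\theta u$. Since $\cF=-\cF$,
\[
\sup_{f\in\cF}\tau f\le\frac1n\,\E\big[Y\,W(\nu,\mu)\big]+\theta\,W(u,\mu).
\]
Let $\Xi=\sum_i\xi_i$. As $Y\le n+\Xi$ and $W\le1$,
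\[
Y\,W(\nu,\mu)\le2(n+Nb)\,W(\nu,\mu)+(\Xi-n-2Nb)_+ .
\]
The inequality $(y-a)_+\le y^2/(4a)$ for $a>0$, together with \eqref{eq:var}, gives
\[
\E(\Xi-n-2Nb)_+\le\frac{\operatorname{Var}\Xi}{4(n+Nb)}\le\sigma .
\]
Therefore $\sup_{f\in\cF}\tau f\le2\mathcal E+\sigma/n$.

Let $v_*$ be the candidate for which the records at $x_*$ vote. Then
\[
\tau(\{v_*\})\ge1-\kappa-\beta/n\ge1/4 .
\]
So $\tau$ has mass at least $1/4$, and its normalization $\bar\tau$ satisfies
\begin{equation}\label{eq:tau}
W(\bar\tau,\mu)\le8\mathcal E+4\sigma/n .
\end{equation}

\medskip\noindent\emph{Step 3: Derivation of the lower bound.}
The measure $\bar\tau$ is supported on the occupied candidates. If there are at most $M/2$ of them, then $W(\bar\tau,\mu)\ge M^{-1/k}/64$ by (a).

Suppose that there are more than $M/2$. Equal records vote alike, so every occupied candidate has at least $q$ votes. By \eqref{eq:psi}, the mass of $\tau$ is at most $1-M\beta/(6n)$. Since $M\ge48$,
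\[
\bar\tau(\{v_*\})\ge\Big(1-\kappa-\frac\beta n\Big)\Big(1+\frac{M\beta}{6n}\Big)\ge1-\kappa+\zeta,
\qquad\zeta=\frac{M\beta}{48n}.
\]
Both $\{x_*\}$ and $\Gamma$ have $\mu$-mass at most $1-\kappa$. Every coupling of $\bar\tau$ and $\mu$ must therefore send mass at least $\zeta$ from $v_*$ to each of these two sets. One of them is at distance at least $1/8$ from $v_*$. Hence $W(\bar\tau,\mu)\ge\zeta/8$.

In both cases $W(\bar\tau,\mu)\ge\frac1{384}\min\{M^{-1/k},M\beta/n\}$, and (b) follows from \eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hubs}]
\emph{Step 1: A comparison of Gaussian balls.}
Put
\[
s_0=\tfrac12\sqrt d\,(2N)^{-1/d},\qquad
\zeta=\frac{s_0}{2d}=\frac1{4\sqrt d\,(2N)^{1/d}} .
\]
We claim that for every $w\in\R^d$ and $s\ge0$, the vector $y=w+g$ with $g\sim N(0,I_d)$ satisfies
\begin{equation}\label{eq:shift}
\Prob(\|y\|\le s+\zeta)\le3\,\Prob(\|y\|\le s)+1/N .
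\end{equation}
Write $\hat y=y/\|y\|$ and $\hat w=w/\|w\|$, with $\hat w$ an arbitrary unit vector if $w=0$. Consider the set
\[
\mathcal G=\big\{y:\ \|y\|>s_0,\ \langle y-w,\hat w\rangle\ge-\sqrt{2\log(2N)}\big\}.
\]
The density of $y$ is at most $(2\pi)^{-d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence
\[
\Prob(\|y\|\le s_0)\le(es_0^2/d)^{d/2}\le\frac1{2N}.
\]
Together with the Gaussian tail bound, this gives $\Prob(y\notin\mathcal G)\le1/N$.

The map $y\mapsto y-\zeta\hat y$ is injective on $\mathcal G$ and reduces the norm by $\zeta$. Its Jacobian there is
\[
(1-\zeta/\|y\|)^{d-1}\ge\big(1-1/(2d)\big)^{d-1}\ge1/2 .
\]
The ratio of the Gaussian densities at $y-\zeta\hat y$ and at $y$ is $\exp(\zeta\langle y-w,\hat y\rangle-\zeta^2/2)$. Convexity of the norm gives $\langle y-w,\hat y\rangle\ge\langle y-w,\hat w\rangle$. Moreover $\zeta\le1/4$, and $\zeta\sqrt{2\log(2N)}\le1/4$ because $(2N)^{2/d}\ge2\log(2N)/d$. So the ratio is at least $e^{-9/32}$ on $\mathcal G$. Since $\frac12e^{-9/32}>\frac13$, a change of variables proves \eqref{eq:shift}.

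\medskip\noindent\emph{Step 2: Counting the occupied candidates.}
We may assume $N\ge2$. Condition on the parents, so that $V_{t+1}$ consists of independent points $v_i=z_i+rg_i$ with $r=R_t/(4d)$. Let $a=r\zeta/2=R_t/L$. Fix a point $x$, and put $m_i=\min_{j\ne i}\|v_j-x\|$.

If a record within distance $a$ of $x$ votes for $v_i$, then $\|v_i-x\|\le m_i+2a$. The variable $m_i$ is independent of $v_i$. Applying \eqref{eq:shift} with $w=(z_i-x)/r$ gives
\[
\sum_{i=1}^N\Prob(\|v_i-x\|\le m_i+2a)\le3\sum_{i=1}^N\Prob(\|v_i-x\|\le m_i)+1=4,
\]
because the nearest candidate to $x$ is almost surely unique. Summing over the centers of a cover by $\cN(a)$ balls proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Assumption~\ref{ass} holds by Proposition~\ref{prop:gauss}. The parameters satisfy
\[
R_{T-2}\le1/(\eps n),\qquad\sigma\ge3/\eps,\qquad1\le\Lambda\le T .
\]

\noindent\emph{Step 1: A common estimate for $H\ge0$.}
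Here $b\le\beta$ and $\beta\ge\sigma/3$, so that
\[
\frac1{\eps n}\le\frac{\sigma}{3n}\le\frac\beta n=\alpha^{k+1}.
\]
We may assume that $T\alpha$ is smaller than any fixed constant. This is a hypothesis in (b), and otherwise the bounds in (a) and (d) follow from $W\le1$.

Suppose that $\theta\le1/2$ and $N\ge\alpha^{-k}/2$. By \eqref{eq:G},
\[
b^*\le\Lambda\sigma+N\,G(H+\Lambda\sigma)\le\Lambda\sigma+\frac{Nb}{\eps n}\le2\Lambda\sigma\le\frac\beta\alpha=n\alpha^k .
\]
We can therefore take $m=\lfloor\alpha^{-k}/30\rfloor\ge1$ in Theorem~\ref{thm:upper}. By \eqref{eq:dudley}, $\omega(m)+1/m\le C\alpha$. Consequently, if $\E K_s\le4\alpha^{-k}$ for all $s\le t$, then
\begin{equation}\label{eq:common}
\E\,W(u_{t+1},\mu)\le7R_t+C_1T\alpha
\end{equation}
with an absolute constant $C_1$.

\medskip\noindent\emph{Step 2: Parts (a) and (d).}
In (a) we have $K_s\le N\le2\alpha^{-k}$ and $\theta\le N\beta/n\le2\alpha$. Apply \eqref{eq:common} with $t=T-1$.

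In (d), the inequality $R_{T-2}\le\min\{1,\alpha^{k+1}\}\le\alpha$ shows that $t<T$. By hypothesis and the rule for ties, $K_0\le\alpha^{-k}$. For $1\le s\le t$ we have $R_{s-1}>2L\alpha$, so Proposition~\ref{prop:hubs} gives
\[
\E K_s\le4(2L/R_{s-1})^k\le4\alpha^{-k}.
\]
Now \eqref{eq:common} bounds the error by $(14L+C_1T)\alpha$.

\medskip\noindent\emph{Step 3: Part (b).}
Let $M=\lceil\alpha^{-k}\rceil$. For small $\alpha$, \eqref{eq:beta} gives
\[
48\le M\le\frac{2\alpha n}\beta\le\frac n{4(\sigma+H)} .
\]
Take the data set of Theorem~\ref{thm:lower}. If $N\le M/2$, part (a) of that theorem gives $W(u_T,\mu)\ge\alpha/128$.

Let $N>M/2$. The data set has $M+1$ distinct records, so $K_s\le4\alpha^{-k}$ for all $s$. By \eqref{eq:common} with $t=T-2$,
\[
\E\,W(u_{T-1},\mu)\le(C_1+7)T\alpha .
\]
We have $\min\{M^{-1/k},M\beta/n\}\ge\alpha/2$ and $\sigma/n\le3\alpha^{k+1}$. Applying Theorem~\ref{thm:lower}(b) conditionally on $V_{T-1}$, and using $\theta\le2c/T$, we obtain
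\[
\tfrac32\,\E\,W(\nu_{T-1},\mu)\ge\frac{\alpha}{6144}-\tfrac32\alpha^{k+1}-2c(C_1+7)\alpha .
\]
By convexity of $W$ and Assumption~\ref{ass}(ii),
\[
\E\,W(u_T,\mu)\ge\E\,W(\nu_{T-1}Q_{T-1},\mu)\ge\E\,W(\nu_{T-1},\mu)-\alpha^{k+1}.
\]
This proves (b) when $c$ is small enough.

\medskip\noindent\emph{Step 4: Part (c).}
By \eqref{eq:beta}, $\beta\le\sigma/(\eps n)$, and hence $N\beta\le1/\eps\le\sigma$. Also $b=\Lambda\sigma+\beta\le2\Lambda\sigma$, so $\theta\le1/2$. From $\xi_i\le2\Lambda\sigma+(\sigma Z_i-\Lambda\sigma)_+$ we get
\[
b^*\le2\Lambda\sigma+N\beta\le3\Lambda\sigma\le n/N .
\]
If $N<15$, the claim follows from $W\le1$. Otherwise take $m=\lfloor N/15\rfloor$ in Theorem~\ref{thm:upper}. Both $R_{T-1}$ and $\beta K_s/n$ are at most $1/(\eps n)\le1/m$. Thus every data set in $B$ satisfies
\[
\E\,W(u_T,\mu)\le28\,T\big(\omega(m)+1/m\big).
\]
Since $m\ge cn/(\Lambda\sigma)$, the claim follows from \eqref{eq:dudley}.
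\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
We use Assouad's method. Let $q=\lfloor1/\eps\rfloor$ and $M=\lfloor n/q\rfloor$. Then $Mq\ge n/2$ and $2M+1\le5\eps n$. A $k$-dimensional central section of $B$ contains $2M+1$ points at pairwise distances at least $\ell=\frac12(2M+1)^{-1/k}$. Arrange $2M$ of them in pairs. In each pair, let an independent fair bit decide which point holds $q$ records. Put all remaining records at the last point.

Move the mass of the output $\lambda$ to the nearest of the $2M+1$ points, and call the result $\lambda'$. Then $W(\lambda',\mu)\le2W(\lambda,\mu)$. Estimate each bit by the point of its pair with the larger $\lambda'$-mass. A wrong estimate contributes at least $q/n$ to the $\ell_1$ distance between $\lambda'$ and $\mu$. If $F$ is the number of wrong estimates, it follows that
\[
W(\lambda,\mu)\ge\frac{\ell qF}{4n}.
\]
Changing one bit changes $q$ records. By group privacy, the two output laws satisfy the privacy inequality with parameters $q\eps\le1$ and $qe^{q\eps}\delta\le1/2$. Their two error probabilities therefore sum to at least $1/(1+e)$. Hence $\E F\ge M/8$, and the average error over the data sets is at least $\ell/64\ge(5\eps n)^{-1/k}/128$.
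\end{proof}

\end{document}
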